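# Optimal Quantum Dimensionality Reduction from Copies of the Data State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum dimensionality reduction converts an amplitude-encoded data set $|X\rangle$ into the state $|Z\rangle$ of its first $R$ principal-component scores. The resonant algorithm of Yang *et al.* reaches infidelity $\epsilon$ at a cost of order $1/\epsilon$, using an oracle for the covariance matrix. Here we determine the limit of this task when the data are available only as $n$ copies of $|X\rangle$. We assume that the leading eigenvalues are simple and that a known reference state overlaps each leading component. We give a heralded algorithm that takes no eigenvalues or overlaps as input and has infidelity $(\mathcal C+o(1))/n$, with $\mathcal C$ explicit. No algorithm with constant success probability attains a smaller constant throughout a neighborhood of any such input. For $R\ge2$ components of variance $\Theta(1/R)$, gaps at least $\Delta\le R^{-2}$, a separated tail and a balanced reference, $\Theta(1/(R\Delta^2\epsilon))$ copies are necessary and sufficient for every $\epsilon$ below an absolute constant. The lower bounds are for complex data. The last one also holds for real data when the numbers of samples and features are both at least of order $(\Delta\epsilon)^{-4}$.

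## I. INTRODUCTION

Many quantum learning algorithms receive their data in the amplitudes of a state. Principal component analysis (PCA) can shrink such a state before it is classified or stored. To be useful, it must replace each principal direction by a short label and preserve the superposition over labels.

Quantum PCA [1] obtains spectral information from copies of the covariance state. Yu *et al.* [2] prepared the reduced data state by phase estimation, fixing the phases of the components with a reference state. Yang *et al.* [3] replaced phase estimation by a resonant transition. Their quantum resonant dimensionality reduction (QRDR) algorithm lowers the error dependence from $1/\epsilon^3$ to $1/\epsilon$. It needs a sparse-access oracle for the covariance matrix, the leading eigenvalues, and measured overlaps with the reference.

When the data state comes from an experiment, there is no such oracle and one has only copies. Evolution for time $t$ can then be simulated with $O(t^2/\epsilon)$ copies [1], which is optimal in general [4]. For a gap $\Delta$, the resonant step of QRDR would use $O(1/(\Delta^2\epsilon^2))$ copies in this way, before its registers are disentangled.

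The closest optimality results concern purity amplification, which extracts one chosen eigenvector from copies of a mixed state with spectrum $p$. For the $k$th eigenvector, the optimal infidelity is asymptotically $n^{-1}\sum_{j\ne k}p_j/(p_k-p_j)^2$ [5, 6]. Dimension-independent bounds of order $1/(\Delta^2\epsilon)$ copies are also known [6, 7]. These protocols do not erase an eigenvector, and they do not preserve coherence between components. Dimensionality reduction requires both.

In this work, we show that the $1/\epsilon$ law of QRDR can be reached from copies alone, and that in this model it cannot be improved. Under the assumptions of Sec. II A, we prove three results.

1. One algorithm, which is told nothing about the spectrum, obeys a dimension-independent error bound at finite $n$ (Theorem 1).
2. Its infidelity is asymptotically $\mathcal C/n$, with $\mathcal C$ given by Eq. (3). This constant is locally optimal for complex data, even among algorithms that know the spectrum (Theorem 2).
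3. On the class (18) of data with $R$ comparable components, the copy complexity is $\Theta(1/(R\Delta^2\epsilon))$ (Theorem 3). This is a factor $R$ below the cost of one simulated evolution for time $1/\Delta$.

The algorithm combines Young-diagram measurements [8] with the reference state of Ref. [2]. Its analysis uses Macdonald's difference operator [9] and contour integrals of the kind developed for Schur measures [10]. The rational correction to mean row lengths in Eq. (7) is known from Refs. [11]. Here we bound the *derivatives* of its remainder, uniformly in the dimension. The lower bound adapts the van Trees inequality and the right-logarithmic-derivative method [12] to quantum outputs.

Section II gives the algorithm and its errors. Section III proves the lower bounds and identifies the optimal constant. Section IV discusses their scope.

## II. THE FRAMEWORK OF THE ALGORITHM

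### A. Dimensionality reduction from copies and its quantum expression

The data state has a feature register $\mathbb C^N$ and a sample register $\mathbb C^M$. Write its Schmidt decomposition as

$$|X\rangle=\sum_j\sqrt{p_j}\,|v_j\rangle|u_j\rangle,\qquad p_1\ge\dots\ge p_N\ge0, \tag{1}$$

where $v_1,\dots,v_N$ is an orthonormal basis. The normalized covariance matrix is $\rho=\sum_jp_j|v_j\rangle\langle v_j|$.

Fix $R<N$ and a known reference state $\psi\in\mathbb C^N$. Put $\phi_j=\langle\psi|v_j\rangle$ and $b_j=|\phi_j|^2$. We call $X$ *regular* if $p_1>\dots>p_{R+1}$ and $b_1,\dots,b_R>0$. The remaining eigenvalues may be degenerate.

Let $w=\sum_{k\le R}p_k$ be the retained variance. For $k\le R$ set $q_k=p_k/w$, $r_k=q_k/b_k$ and $\omega_k=\phi_k/|\phi_k|$. For $k>R$ set $q_k=r_k=0$. With the phase convention of Refs. [2, 3], the reduced state is

$$|Z\rangle=\sum_{k\le R}\sqrt{q_k}\,\omega_k|k\rangle|u_k\rangle. \tag{2}$$

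A *protocol* is any quantum operation on $|X\rangle^{\otimes n}$. It may depend on $R$ and $\psi$ and, like QRDR, it may declare failure. We write $s(X)$ for its success probability and $\epsilon(X)$ for its infidelity with $|Z\rangle$ on success.

The optimal constant will be

$$\mathcal C=\sum_{k\le R}\sum_{j>k}\frac{q_kp_j+q_jp_k+\frac14(p_j+p_k)\left[r_kb_j+r_jb_k-b_jb_k(r_j+r_k)^2\right]}{(p_k-p_j)^2}. \tag{3}$$

The first two terms come from uncertainty in the principal directions, and the bracket from uncertainty in their phases. For $R=1$ the bracket vanishes, leaving the constant of Ref. [5].

At finite $n$ we also use

$$\mathcal B=\sum_{k\le R}q_k\sum_{j\ne k}\frac{p_j+(p_j+p_k)b_j/b_k}{(p_k-p_j)^2},\qquad n_0=\max_{l\le R}\sum_j\frac{p_j}{(p_j-\bar p_l)^2}, \tag{4}$$

where $\bar p_l=(p_l+p_{l+1})/2$. Note that $n_0\ge1$. Since $b_jb_k(r_j+r_k)^2\le(q_j+q_k)(r_kb_j+r_jb_k)$, we have $\frac14(1-q_1-q_2)\mathcal B\le\mathcal C\le\mathcal B$.

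Below, $c$ and $C$ are positive absolute constants that may change between lines. We often omit kets and tensor signs.

### B. Resonant reduction with a bath of copies

We use $m$ copies as a *bath* and one more as a *probe*. In place of the covariance matrix in QRDR, consider the exchange interaction between their feature registers,

$$L=\sum_{i=1}^m\mathrm{SWAP}_{i,\mathrm{probe}}.$$

By Schur–Weyl duality, the feature registers of the bath carry a Young diagram $\lambda$. Including the probe adds one box. Let $\Pi_k$ be the projector for that box to lie in row $k$. The operator $L$ is a Jucys–Murphy element. On the range of $\Pi_k$ it equals $x_k$, where $x_i=\lambda_i-i+1$ is a strictly decreasing sequence [13]. Thus $\Pi_k$ selects the $k$th resonance line of $L$.

The operator $K_k=\langle\psi|\Pi_k$ removes the feature register of the probe. Let $W_k$ be the partial isometry in its polar decomposition, and put

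$$W=\sum_{k\le R}|k\rangle\otimes W_k.$$

Since $W_k^\dagger W_k\le\Pi_k$, the operator $W$ is a contraction.

> **Algorithm 1**
>
> **Inputs:** $n$ copies of $|X\rangle$, the number $R$, and the reference $\psi$.
>
> *Step 1:* Draw $m$ from the Poisson distribution of mean $\nu=n-n^{2/3}$. Fail if $m\ge n$.
>
> *Step 2:* Take $m$ copies as the bath and one as the probe.
>
> *Step 3:* Apply the instrument $\{W,\sqrt{1-W^\dagger W}\}$. Fail on the second outcome.
>
> **Outputs:** The label register and the sample register of the probe.

Step 1 fails with probability at most $e^{-n^{1/3}/2}$. All operators preserve $m$, so we may represent the bath before this truncation by the bosonic coherent state

$$\Omega=\bigoplus_m\sqrt{e^{-\nu}\nu^m/m!}\;X^{\otimes m}.$$

### C. Weights of the resonance lines

We need the probability that a probe in $v_j$ appears on line $k$. The next lemma bounds it by the value from second-order perturbation theory, up to a constant factor and uniformly in the dimension.

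**Lemma 1.** Suppose that $X$ is regular and $\gamma=n_0/\nu$ is below a sufficiently small absolute constant. There are integers $y_1>\dots>y_R$, with $y_l/\nu\to\bar p_l$ as $\nu\to\infty$, having the following properties. Put $y_0=\infty$, $\tilde\Pi_k=\mathbf 1[y_k\le L<y_{k-1}]$ and $\mu_{kj}=\|\tilde\Pi_k\Omega v_j\|^2$. For $k,l\le R$:

(a) $\displaystyle \mu_{kj}\le \frac{Cp_k}{\nu(p_k-p_j)^2}$ for every $j\ne k$.

(b) $\displaystyle 1-\mu_{kk}\le\sum_{j\ne k}\frac{p_j}{\nu(p_k-p_j)^2}+Ce^{-c/\gamma}$.

(c) The bath satisfies $x_l\ge y_l>x_{l+1}$, except with probability $Ce^{-c/\gamma}$.

*Proof.* Put $a_j=\nu p_j$, and let $\mu_j$ be the distribution of $L$ in $\Omega v_j$. For an integer $y$, define $\Phi_y=\sum_{i\ge1}(x_i-y)_+$ and its mean

$$g_y(a)=e^{-\sum_j a_j}\sum_m\frac{\mathrm{tr}[\Phi_y(\nu\rho)^{\otimes m}]}{m!}.$$

Adding the probe increases $\Phi_y$ by $\mathbf 1[L\ge y]$. Differentiating the series therefore gives

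$$\mu_j(L\ge y)=\partial g_y/\partial a_j. \tag{5}$$

*A formula for $g_y$.* First take the $a_j$ distinct and positive. The diagram has law $e^{-\sum a_j}f^\lambda s_\lambda(a)/|\lambda|!$, where $s_\lambda$ is the Schur polynomial and $f^\lambda$ counts standard tableaux. Normalization and the determinant formula for $s_\lambda$ give

$$e^{\sum a_j}\prod_{i<j}(a_i-a_j)=\sum_\lambda\frac{f^\lambda}{|\lambda|!}\det\left(a_k^{\lambda_i+N-i}\right).$$

Replace $a_k$ by $\xi a_k$ and sum over $k$. Each determinant is multiplied by $\sum_{i\le N}\xi^{\lambda_i+N-i}$. Hence

$$\mathbb E\sum_{i\le N}\xi^{x_i}=\sum_kh_k(\xi),\qquad h_k(\xi)=e^{(\xi-1)a_k}\prod_{i\ne k}\frac{a_k-a_i/\xi}{a_k-a_i}.$$

The function $h_k$ is the residue at $z=a_k$ of

$$\frac{e^{(\xi-1)z}}{z(1-1/\xi)}\prod_i\frac{z-a_i/\xi}{z-a_i}. \tag{6}$$

For $|\xi|>1$, the residue at $z=0$ is $\sum_{i>N}\xi^{1-i}$, which supplies the empty rows. Moreover,

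$$(x-y)_+=\frac1{2\pi i}\oint_{|\xi|>1}\frac{\xi^{x-y}}{(\xi-1)^2}\,d\xi.$$

Fix $l\le R$, and set $\tau=(a_l+a_{l+1})/2$ and $\delta=(a_l-a_{l+1})/2$. Then $\tau\ge\delta\ge\delta^2/\tau\ge1/\gamma$. Let $\Gamma$ consist of two contours:

- the triangle with vertices $\tau-\delta/2$ and $\tau(-1\pm i)/8$, enclosing $0$ and the $a_i$ with $i>l$;
- the two rays leaving $\tau+\delta/2$ to the right with slopes $\pm1/5$, enclosing the $a_i$ with $i\le l$.

For the terms $h_k$ with $k\le l$, move the $\xi$ contour inside the unit circle and collect the residue at $\xi=1$. Express the remaining terms through (6), using a closed contour in $|z|>\tau$ for $k\le l$. Substitute $\zeta=\xi z$, move the $\zeta$ contour to $|\zeta|=\tau$, and then open the outer $z$ contour into the two rays. We obtain

$$g_y=\sum_{k\le l}(a_k+1-k-y)+\sum_{k\le l<i}\frac{a_i}{a_k-a_i}+\mathcal R_y, \tag{7}$$

where

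$$\mathcal R_y=\frac1{(2\pi i)^2}\int_\Gamma dz\oint_{|\zeta|=\tau}d\zeta\,\frac{F(\zeta)}{F(z)}\frac{\zeta}{(\zeta-z)^3},\qquad F(z)=e^zz^{-y}\prod_i\left(1-\frac{a_i}z\right).$$

By continuity, this also holds for repeated or zero eigenvalues. Differentiation in $a_j$, with the contours fixed, multiplies the integrand by $(\zeta-z)/[(\zeta-a_j)(z-a_j)]$.

*The remainder.* We have $zF'/F=H(z)-y$, where $H(z)=z+\sum_ia_i/(z-a_i)$. Assume $|y-H(\tau)|\le c_0\delta$, for a small absolute constant $c_0$.

On $\Gamma$, on the circle, and on the real segment $[\tau-\delta/2,\tau+\delta/2]$, we have $|z|\ge\tau/11$ and $|z-a_i|\ge c|\tau-a_i|$. On these curves, therefore,

$$H(z)-H(\tau)=(z-\tau)\left(1-\sum_i\frac{a_i}{(z-a_i)(\tau-a_i)}\right)=(z-\tau)(1+O(\gamma)).$$

Put $d(z)=|z-\tau|^2/(|z|+\tau)$. Integrating $F'/F$ from $\tau$ along these curves gives, on $\Gamma$ and on the circle,

$$\log\left|\frac{F(z)}{F(\tau)}\right|=\mathrm{Re}\,z-\tau-\tau\log\frac{|z|}\tau+O(\gamma+c_0)\,d(z).$$

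On the circle, the main term equals $-d(z)$.

On $\Gamma$ we have $|\mathrm{Im}\,z|\le|\mathrm{Re}\,z-\tau|/5$ and $\mathrm{Re}\,z\ge-\tau/8$. In this region the main term is at least $c\,d(z)$. Indeed, it is positive for $z\ne\tau$, because $e^{2t}>(1+t)^2+t^2/25$ for nonzero $t\ge-9/8$. It is also bounded below by a quadratic near $\tau$ and grows linearly at infinity.

For small $\gamma$ and $c_0$, it follows that

$$\iint|F(\zeta)/F(z)|\,|d\zeta|\,|dz|\le C\tau e^{-c\delta^2/\tau}.$$

Since $|\zeta-z|\ge\delta/2$ and $\tau\le\delta^2$, we conclude that

$$|\mathcal R_y|\le C\delta e^{-c\delta^2/\tau},\qquad\left|\frac{\partial\mathcal R_y}{\partial a_j}\right|\le\frac{C\tau e^{-c\delta^2/\tau}}{(\tau-a_j)^2}. \tag{8}$$

*Parts (a) and (b).* Write $\tau_l,\delta_l$ for the quantities at gap $l$, and let $y_l$ be an integer nearest to $H(\tau_l)$. Cauchy–Schwarz gives $H(\tau_{l-1})-H(\tau_l)\ge(1-\gamma)(\tau_{l-1}-\tau_l)$, so the $y_l$ decrease. Also, $H(\tau_l)-\tau_l$ does not depend on $\nu$, so $y_l/\nu\to\bar p_l$.

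Apply (5) and (7) at $l=k$ and $l=k-1$, and subtract. The main terms leave

$$\frac{a_k}{(a_k-a_j)^2}\quad(j\ne k),\qquad\qquad1-\sum_{i\ne k}\frac{a_i}{(a_k-a_i)^2}\quad(j=k).$$

Part (b) now follows from (8).

For (a), note that $|a_k-a_j|\le2|\tau_l-a_j|$ for both values of $l$. We also have $\tau_le^{-c\delta_l^2/\tau_l}\le Ca_k$. This is immediate if $\tau_l\le2a_k$. Otherwise $\delta_l\ge\tau_l/2$, so the left side is bounded by a constant, while $a_k\ge1$.

*Part (c).* Let $\ell=\lfloor c_0\delta/2\rfloor$, and put $\Phi=(\Phi_y-\Phi_{y+\ell})/\ell$ for $y=y_l$ or $y=y_l-\ell$. Equations (7) and (8) give $\mathbb E\Phi=l+O(e^{-c/\gamma})$.

The projector $1-|\Omega\rangle\langle\Omega|$ is bounded by the number operator of excitations above $\Omega$. Taking expectations in $\Phi\Omega$ yields

$$\mathrm{Var}\,\Phi\le\nu\|(\Phi^+-\Phi)\Omega X\|^2=\ell^{-2}\sum_ja_j\,\mu_j(y\le L<y+\ell),$$

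where $\Phi^+$ is evaluated with the probe included. The main terms of (7) cancel in these probabilities. Thus (8) bounds the variance by $Ce^{-c/\gamma}$.

If $x_l<y_l$, the first choice of $y$ gives $\Phi\le l-1$. If $x_{l+1}\ge y_l$, the second gives $\Phi\ge l+1$. Chebyshev's inequality completes the proof. ∎

### D. Errors and copy complexity

Choose the phases in (1) so that every $\phi_j\ge0$. The squared distance from the ideal successful branch is

$$\mathcal S=\|W\Omega X-\sqrt w\,Z\Omega\|^2=\sum_{k\le R}\sum_jp_j\|W_k\Omega v_j-\delta_{jk}\Omega\|^2. \tag{9}$$

Let $\tilde W_k$ be the polar part of $\tilde K_k=\langle\psi|\tilde\Pi_k$. All these maps preserve the bath diagram. On diagrams satisfying Lemma 1(c) at $l=k$ and, if $k>1$, at $l=k-1$, we have $\Pi_k=\tilde\Pi_k$. Hence $W_k=\tilde W_k$ on those diagrams.

First consider the terms with $k\ne j$. For fixed $j\le R$, their sum is at most $p_j(1-\mu_{jj}+Ce^{-c/\gamma})$. For fixed $j>R$, it is at most $p_j(\sum_{k\le R}\mu_{kj}+Ce^{-c/\gamma})$. By Lemma 1, they contribute at most $Cw\mathcal B/\nu+Ce^{-c/\gamma}$ in total.

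For the terms with $k=j$, we use an identity valid for any operator $K$ with polar part $P$, any vectors $x,y$, and any $\phi>0$:

$$\left(\sqrt{KK^\dagger}+\phi\right)(Py-x)=(Ky-\phi x)-P(K^\dagger x-\phi y). \tag{10}$$

Take $K=\tilde K_k$, $x=\Omega$, $y=\Omega v_k$ and $\phi=\phi_k$. We bound the two residuals on the right.

The first is

$$\tilde K_k^\dagger\Omega-\phi_k\Omega v_k=\sum_j\phi_j(\tilde\Pi_k-\delta_{jk})\Omega v_j.$$

The summands are orthogonal, because $L$ conserves occupation numbers in the basis $\{v_j\}$ and $\rho^{\otimes m}$ is diagonal in that basis. Its squared norm is therefore $b_k(1-\mu_{kk})+\sum_{j\ne k}b_j\mu_{kj}$.

The second is

$$\tilde K_k\Omega v_k-\phi_k\Omega=\sum_j\phi_j(S_j-\delta_{jk})\Omega,\qquad S_j=\langle v_j|\tilde\Pi_k|v_k\rangle.$$

These summands are orthogonal for the same reason, and $\|(S_k-1)\Omega\|^2\le1-\mu_{kk}$. Since $\tilde\Pi_k$ commutes with $\rho^{\otimes(m+1)}$, we have $p_kS_j\rho^{\otimes m}=p_j\rho^{\otimes m}S_j$. Consequently,

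$$p_k\|S_j\Omega\|^2=p_j\|S_j^\dagger\Omega\|^2\le p_j\mu_{kj}.$$

Equation (10) now gives

$$\|\tilde W_k\Omega v_k-\Omega\|^2\le4(1-\mu_{kk})+2\sum_{j\ne k}\frac{b_j}{b_k}\left(1+\frac{p_j}{p_k}\right)\mu_{kj}.$$

Replacing $\tilde W_k$ by $W_k$ adds at most $Ce^{-c/\gamma}$. Lemma 1 then yields $\mathcal S\le Cw\mathcal B/\nu+Ce^{-c/\gamma}$.

Truncating to $m<n$ cannot increase this distance. Thus $s\epsilon\le\mathcal S$ and $\sqrt s\ge\sqrt{w\Pr(m<n)}-\sqrt{\mathcal S}$. We have proved the following bound.

**Theorem 1.** There are absolute constants $c,C$ such that, for every regular $X$ with

$$\mathcal E:=C\left(\frac{\mathcal B}n+\frac{e^{-cn/n_0}}w\right)\le1,$$

Algorithm 1 has $s\ge w/2$ and $\epsilon\le\mathcal E$.

Here $C$ is chosen large enough that $\mathcal E\le1$ implies $\nu\ge n/2$ and the hypothesis of Lemma 1.

## III. LOWER BOUNDS AND THE OPTIMAL CONSTANT

### A. An inequality for all protocols

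A protocol acts linearly on $X^{\otimes n}$, whereas $Z$ also depends on the complex conjugate of $X$. We turn this difference into a lower bound.

Fix the spectrum, and regard $X$ as a function of the unitary matrices with columns $v_j$ and $u_j$. Let $V_{jk}$ be the left-invariant complex vector field on $U(N)$ defined by

$$V_{jk}v_i=\delta_{ik}v_j,\qquad V_{jk}\bar v_i=-\delta_{ij}\bar v_k.$$

Its conjugate is $-V_{kj}$. Define $U_{jk}$ on $U(M)$ in the same way.

For each ordered pair $\alpha=(j,k)$ with $j\ne k$, $\min(j,k)\le R$ and $p_j>0$, put

$$D_\alpha=\frac{\sqrt{p_j}\,V_{jk}-\sqrt{p_k}\,U_{kj}}{p_k-p_j},$$

omitting the second term when $p_k=0$. Direct substitution gives

$$D_\alpha X=0,\qquad\bar D_\alpha X=v_k\otimes u_j. \tag{11}$$

The vectors $\bar D_\alpha X$ are orthonormal and orthogonal to $X$.

Write $e_k=\omega_k|k\rangle u_k$. Differentiating (2), and omitting terms with a vanishing $q$, gives

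$$(p_k-p_j)D_\alpha Z=-\sqrt{p_kq_j}\,\omega_j|j\rangle u_k+\frac{\sqrt{p_j}}2\left(\sqrt{q_k}\frac{\phi_j}{\phi_k}e_k+\sqrt{q_j}\frac{\bar\phi_k}{\bar\phi_j}e_j\right). \tag{12}$$

Its inner product with $Z$ is $\frac12\sqrt{p_j}\,\phi_j\bar\phi_k(r_j+r_k)$. With $Q=|Z\rangle\langle Z|$ and $Q^\perp=1-Q$, we obtain

$$\sum_\alpha\|Q^\perp D_\alpha Z\|^2=\mathcal C. \tag{13}$$

Now choose any subset of the pairs $\alpha$, and a coset of a closed subgroup of $U(N)\times U(M)$ to which these $D_\alpha$ are tangent. Let $\pi$ be a probability density with respect to Haar measure on the coset. Assume that $\pi$ is the square of a smooth function and is supported on regular states. From now on, $\mathbb E$ refers to $\pi$.

Fix a base point. Let $Z_0$ and $t_\alpha$ be the values of $Z$ and $Q^\perp D_\alpha Z$ there. Define

$$\mathcal T=\sum_\alpha\|t_\alpha\|^2,\qquad\mathcal D=\sup_{\mathrm{supp}\,\pi}\sum_\alpha\|D_\alpha Q\|^2,\qquad\kappa=\langle Z|Z_0\rangle\sum_\alpha\langle t_\alpha|Q^\perp D_\alpha Z\rangle.$$

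At the base point, $\kappa=\mathcal T$.

Dilate the successful branch of a protocol, so that its output and environment are in the unnormalized state $\Psi=\mathcal WX^{\otimes n}$ for a fixed contraction $\mathcal W$. With $\ell_\alpha=D_\alpha\pi/\pi$, put

$$Y=\mathbb E\Big\|\sum_\alpha t_\alpha\otimes\bar D_\alpha\Psi\Big\|^2,\qquad J=\mathbb E\Big\|\sum_\alpha\bar\ell_\alpha t_\alpha\Big\|^2.$$

**Lemma 2.** Suppose that $\mathrm{Re}\,\kappa\ge\theta\mathcal T$ and $\epsilon(X)\le\epsilon$ on the support of $\pi$. Let $\bar s=\mathbb Es>0$. Then $Y\le n\mathcal T$ and

$$\theta\mathcal T\sqrt{\bar s}\le\sqrt\epsilon\left(\sqrt Y+\sqrt J+4\sqrt{\mathcal T\mathcal D}\right). \tag{14}$$

*Proof.* By (11), the vectors $\bar D_\alpha X^{\otimes n}$ are orthogonal with squared norm $n$. This gives $Y\le n\mathcal T$.

Put $e=Q^\perp\Psi$, so that $\mathbb E\|e\|^2\le\epsilon\bar s$. Let $T_\alpha=|Z_0\rangle\langle t_\alpha|$ and $G=\sum_\alpha T_\alpha D_\alpha Q$. Since $D_\alpha\Psi=0$, we have $D_\alpha e=-(D_\alpha Q)\Psi$. Integrating $D_\alpha\langle\Psi|T_\alpha|e\rangle$ by parts and summing gives

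$$\mathbb E\langle\Psi|G|\Psi\rangle=\mathbb E\sum_\alpha\langle\bar D_\alpha\Psi|T_\alpha|e\rangle+\mathbb E\sum_\alpha\ell_\alpha\langle\Psi|T_\alpha|e\rangle.$$

By Cauchy–Schwarz, the right side has modulus at most $\sqrt{\epsilon\bar s}(\sqrt Y+\sqrt J)$.

On the left, $QGQ=\kappa Q$ and $\|G\|\le\sqrt{\mathcal T\mathcal D}$. Therefore

$$|\langle\Psi|G|\Psi\rangle-\kappa s|\le4\sqrt{\mathcal T\mathcal D}\,\|e\|.$$

Taking real parts proves (14). ∎

### B. The optimal constant

**Theorem 2.** Let $X_0$ be regular.

(i) As $n\to\infty$, Algorithm 1 has $s\to w$ and $n\epsilon\to\mathcal C$. The convergence is uniform near $X_0$ among states with the same spectrum.

(ii) Let $\mathcal U$ be any neighborhood of $X_0$ among regular complex states with that spectrum. Every sequence of protocols whose success probability is bounded below on $\mathcal U$ by a positive constant satisfies

$$\liminf_{n\to\infty}\;n\sup_{X\in\mathcal U}\epsilon(X)\ge\mathcal C(X_0).$$

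*Proof of (ii).* Use the whole group and all pairs $\alpha$, so that $\mathcal T=\mathcal C(X_0)$. We may assume $\mathcal T>0$. Given $\theta<1$, choose $\pi$ with support small enough for Lemma 2. Implicit constants here may depend on $\pi$ but not on $n$.

By (11), $\langle X|D_\alpha\bar D_\beta X\rangle=-\delta_{\alpha\beta}$. Hence

$$D_\alpha\bar D_\beta X^{\otimes n}=-n\delta_{\alpha\beta}X^{\otimes n}+O(\sqrt n).$$

Differentiating $s=\|\Psi\|^2$ gives

$$D_\alpha\bar D_\beta s=\langle\bar D_\alpha\Psi|\bar D_\beta\Psi\rangle-n\delta_{\alpha\beta}s+O(\sqrt n).$$

The left side has mean $O(1)$, by two integrations by parts. Thus $Y=n\mathcal T\bar s+O(\sqrt n)$. Lemma 2 gives $\liminf n\sup\epsilon\ge\theta^2\mathcal T$. Now let $\theta\to1$.

*Proof of (i).* Implicit constants here may depend on the dimensions, the spectrum and $\min_{k\le R}b_k$. By Lemma 1(c), we may replace $W_k$ by $\tilde W_k$ with exponentially small error. We may likewise ignore the truncation in Step 1.

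Write

$$\hat\rho=L/\nu=\rho+\sum_{ij}\eta_{ij}\otimes|v_i\rangle\langle v_j|.$$

In terms of annihilators for the bath modes $v_i\otimes u_\beta$,

$$\eta_{ij}=\nu^{-1}\sum_\beta\hat a_{j\beta}^\dagger\hat a_{i\beta}-p_i\delta_{ij}.$$

Displacing these modes by their means in $\Omega$ shows two facts. First, a product of $r$ operators $\eta$ applied to $\Omega$ has norm $O(\nu^{-r/2})$. Second, the vectors $\eta_{ij}\Omega$ are mutually orthogonal and orthogonal to $\Omega$, with

$$\|\eta_{ij}\Omega\|^2=p_i/\nu. \tag{15}$$

Let $\chi$ be the minimal polynomial of $\rho$. Choose the polynomial $P_k$ of degree below $2\deg\chi$ with $P_k(p_j)=\delta_{jk}$ and $P_k'(p_j)=0$ for all $j$. For large $\nu$,

$$\big|\mathbf 1[y_k\le\nu x<y_{k-1}]-P_k(x)\big|=O(\chi(x)^2)\quad\text{on }\mathbb R.$$

The polynomial $\chi(\hat\rho)$ has no constant term in $\eta$. So in any fixed product of $\tilde\Pi_k$ and $|\psi\rangle\langle\psi|$ applied to $\Omega v_j$, we may replace $\tilde\Pi_k$ by $P_k(\hat\rho)$ with error $O(1/\nu)$. This follows by making the replacements from right to left.

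Next let $f$ be the linear Taylor polynomial of $x^{-1/2}$ at $b_k$. On $[0,1]$ we have $|1-\sqrt xf(x)|=O((x-b_k)^2)$. Therefore

$$\big\|[\tilde W_k-f(\tilde K_k\tilde K_k^\dagger)\tilde K_k]\Omega v_j\big\|=O\Big(\big\|(\tilde\Pi_k|\psi\rangle\langle\psi|\tilde\Pi_k-b_k\tilde\Pi_k)^2\Omega v_j\big\|\Big)=O(1/\nu).$$

The last step holds because the expression being squared vanishes when $\tilde\Pi_k$ is replaced by $P_k(\rho)$.

Up to $O(1/\nu)$, then, $\tilde W_k$ acts as the polynomial $f(\langle\psi|P_k(\hat\rho)^2|\psi\rangle)\langle\psi|P_k(\hat\rho)$. On ordinary matrices near $\rho$, this polynomial agrees to first order with $\omega_k\langle v_k|$.

Put $\mathcal V(\rho)=\sum_{k\le R}\omega_k|k\rangle\langle v_k|$, so that $\mathcal VX=\sqrt w\,Z$. Let $\partial_{ij}$ be the complexified derivative in the direction $|v_i\rangle\langle v_j|$. We have shown that

$$W\Omega X=\sqrt w\,Z\Omega+\sum_{ij}(\partial_{ij}\mathcal V)X\otimes\eta_{ij}\Omega+O(1/\nu). \tag{16}$$

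The derivative vanishes if $i=j$ or if both indices exceed $R$. For the other pairs with $p_i>0$, we have $D_{ij}\rho=\sqrt{p_i}\,|v_i\rangle\langle v_j|$ and $D_{ij}X=0$. Hence

$$\sqrt{p_i}\,(\partial_{ij}\mathcal V)X=\sqrt w\,D_{ij}Z. \tag{17}$$

Equations (13) and (15)–(17) give $s\to w$ and $\nu\epsilon\to\mathcal C$. Finally, $\nu/n\to1$. ∎

### C. Data with comparable components

Theorem 2 fixes the data and lets $n$ grow. We now obtain matching bounds in which $R$, the gap and the error vary together.

For $R\ge2$, $0<\Delta\le R^{-2}$, $N>R$ and $M\ge R$, let $\mathcal F(R,\Delta)$ consist of the states with

$$\begin{gathered}\frac1{4R}\le p_k\le\frac2R,\qquad\frac1{4R}\le b_k\le\frac4R\qquad(k\le R),\\ p_k-p_{k+1}\ge\Delta\quad(k<R),\qquad p_{R+1}\le p_R/2.\end{gathered} \tag{18}$$

**Theorem 3.** Let $\epsilon$ be below a sufficiently small absolute constant. The least number of copies giving success probability at least $1/8$ and infidelity at most $\epsilon$ throughout $\mathcal F(R,\Delta)$ is

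$$\Theta\!\left(\frac1{R\Delta^2\epsilon}\right).$$

The same holds for the real states in $\mathcal F(R,\Delta)$, with real $\psi$, if $\min(M,N)\ge C(\Delta\epsilon)^{-4}$.

*Upper bound.* Put $\Lambda=1/(R\Delta^2)\ge R^3$. Gaps between retained components contribute $O(\Lambda)$ to $\mathcal B$ and $n_0$, since $\sum_{t\ge1}t^{-2}$ converges. The tail contributes $O(R^2)$. Also $w\ge1/4$. Theorem 1 therefore gives success probability at least $1/8$ and error $O(\Lambda/n)$ for $n\ge C\Lambda$.

*Lower bound for complex data.* Work in $\mathbb C^R\otimes\mathbb C^R$, and take

$$p_k=\frac1R+\left(\frac{R+1}2-k\right)\Delta,$$

with a base point at which every $\phi_k=R^{-1/2}$.

For each $i\le R/2$, independently rotate the pairs $(v_{2i-1},v_{2i})$ and $(u_{2i-1},u_{2i})$ by elements of $U(2)$. Draw all rotations from one fixed density that is the square of a smooth function, supported within distance $\eta$ of the identity. For a small absolute constant $\eta$, the resulting states lie in $\mathcal F(R,\Delta)$.

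Use the pairs $\alpha=(2i,2i-1)$. Equation (12) gives $\|t_\alpha\|=\Theta(1/(R\Delta))$. Direct differentiation also bounds $\|D_\alpha Z\|$ and $\|\bar D_\alpha Z\|$ by $O(1/(R\Delta))$. Hence $\mathcal T=\Theta(\Lambda)$ and $\mathcal D=O(\Lambda)$.

Over the support, $Z$ changes by $O(\eta)$ and each $D_\alpha Z$ by $O(\eta/(R\Delta))$. We may therefore take $\theta=1/2$. The $\ell_\alpha$ are independent and have mean zero, with $\mathbb E|\ell_\alpha|^2=O(\Lambda)$. Thus $J=O(\Lambda\mathcal T)$.

Lemma 2 now gives, for every $n$,

$$\epsilon\ge c\,\bar s\,\frac\Lambda{n+\Lambda}. \tag{19}$$

For constant $\bar s$ and small $\epsilon$, this implies $n=\Omega(\Lambda/\epsilon)$.

*Lower bound for real data.* Given a protocol for real data, we construct one for the complex family above. Put $d=\min(M,N)$, and take $\psi$ to be the first basis vector.

Embed the two $R$-dimensional registers into $\mathbb C^N$ and $\mathbb C^M$ by independent Haar-random complex isometries, with the feature isometry fixing $\psi$. Run the given protocol. Then undo the sample isometry, failing if the output lies outside its range. This last step preserves the product of success probability and fidelity, and cannot increase the success probability.

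Let $X',Z'$ be the embedded states. Both the success probability of the given protocol and its product with the fidelity are expectations of observables of norm at most one in

$$\Sigma=\mathbb E\left[|X'\rangle\langle X'|^{\otimes n}\otimes|Z'\rangle\langle Z'|\right].$$

For the fidelity, the observable runs the protocol and swaps its output with $Z'$. The state $\Sigma$ depends only on the lists $p$ and $b$, so we may compute it starting from a real $X$.

Let $\Sigma_{\mathbb R}$ be the corresponding average over real isometries. We claim that, whenever $nR/\sqrt d$ is small,

$$\|\Sigma-\Sigma_{\mathbb R}\|_1=O(nR/\sqrt d). \tag{20}$$

Each Haar block is the polar part of a normalized Gaussian matrix. The singular values of that matrix differ from one by a sub-Gaussian amount of scale $\sqrt{R/d}$ [14]. Replacing the isometries by these matrices therefore changes either average by $O(n\sqrt{R/d})$.

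Next, as in Ref. [15], project onto basis states with no repeated sample index and no repeated feature index other than the first. The squared row norms of a Haar block have second moment $O(R^2/d'^2)$, where $d'\ge d-1$ is its number of rows. A union bound over pairs of registers shows that this projection removes weight $O(n^2R^2/d)$.

In each surviving matrix element, every Gaussian row occurs at most once in the ket and at most once in the bra. These moments agree for real and complex Gaussians. This proves (20).

If $n\le\Lambda/\epsilon$ and $d\ge C(\Delta\epsilon)^{-4}$ with $C$ large, the bound in (20) is a small multiple of $\epsilon$. The new protocol then has constant success probability and error $O(\epsilon)$ on the complex family. Equation (19) gives $n=\Omega(\Lambda/\epsilon)$. ∎

Table I compares these bounds with the earlier approaches.

**Table I.** Numbers of copies on $\mathcal F(R,\Delta)$.

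| Method | Output | Copies |
|---|---|---|
| Resonant step of QRDR [3], simulated as in [1] | Labels still entangled with eigenvectors | $O(1/(\Delta^2\epsilon^2))$ |
| Purity amplification, general gap bound [6] | One chosen eigenvector | $O(1/(\Delta^2\epsilon))$ |
| Algorithm 1 | Reduced state $Z$ | $O(1/(R\Delta^2\epsilon))$ |
| Any protocol, under the conditions of Theorem 3 | Reduced state $Z$ | $\Omega(1/(R\Delta^2\epsilon))$ |

## IV. DISCUSSION

We have determined the optimal asymptotic error of PCA dimensionality reduction from copies of a regular data state. On the class (18), we have also determined the number of copies up to a constant factor. The covariance oracle, the eigenvalue estimates and the overlap measurements of QRDR are unnecessary for reaching a $1/\epsilon$ copy cost. Knowledge of the eigenvalues does not improve the optimal constant.

Equation (3) also shows how much the reference state matters. For data of rank $R$ and a reference with $b_k=1/N$ for $k\le R$, the terms with $p_j=0$ alone give

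$$\mathcal C\ge(N-R)(R-1)/4.$$

For $R\ge2$, a cost polylogarithmic in $N$ therefore depends on a reference that is well aligned with the data, whichever copy-based algorithm is used.

Our theorems count copies and do not bound the number of gates. The lower bounds do not apply to algorithms with a covariance oracle or an invertible state-preparation circuit, so they do not limit the query complexity of QRDR in its original model. For real data, we have proved the optimal order in large dimension but not the optimal constant. It also remains open how many reduced states one bath can produce at a prescribed joint fidelity.
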